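# A cube-root reserve and a cost-independent feedback law for epidemics held at hospital capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When interventions are paid for per infected individual, optimal epidemic control has been found to have no use for negative prevalence feedback [1]. That finding concerns hospitals that are not full. Here we ask what feedback is needed once prevalence may not exceed a capacity, assuming that transmission can be stopped when it is reached. For the stochastic SIR epidemic we prove that the optimal intervention is U-shaped in prevalence. We then let the population $N$ grow, with initial prevalence and a binding capacity proportional to $N$, and with a smooth, strictly convex cost that is flat at zero intervention. While the epidemic is held at capacity, the optimal policy keeps a reserve of order $S^{1/3}$, where $S$ is the number of susceptibles. The reserve and the effective reproduction number follow explicit laws given by the Airy function. These laws depend neither on the costs nor on the basic reproduction number, and every policy within $o(N^{1/3})$ of the optimal cost obeys them. Randomness adds $\kappa N^{1/3}$ to the optimal cost, with $\kappa$ explicit, whereas constant and threshold policies lose an amount proportional to $N$.

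---

Hospital capacity is a common reason for tightening interventions as infections rise. Pugliese Carratelli, Cheng, Parag and Lestas [1, 2] found that such negative feedback is not optimal when costs scale with the number of infected individuals. Their computed policies for stochastic SIR and SEIR epidemics are largely constant and non-increasing in prevalence. They prove this monotonicity for a one-dimensional model, as Lefèvre [3] did for a related birth and death process. Their health cost is linear in prevalence, and so describes hospitals below capacity.

Capacity limits have been analysed for deterministic epidemics [4–6]. With a linear population-wide cost, it is optimal to wait until the limit is reached, lock down abruptly and then hold prevalence at the limit [4]. A deterministic optimum can be followed without measurements. It therefore cannot tell us how much feedback is needed, or how close to the limit a random epidemic should be run.

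Here we answer both questions for the per-case costs of [1], optimising over all causal policies. The law that emerges is that of the diffusion found by Ferrari and Spohn for Brownian motion conditioned to stay above a curved barrier [7]. A cube-root loss is also known in the dynamic pricing of large queues [8]. We are not aware of an earlier result of this kind for an epidemic.

> **Epidemic models box 1**
>
> In a population of size $N$, infections occur at rate $\mu SIh(u)/N$ and recoveries at rate $\gamma I$. The function $h$ decreases with the intervention $u$. We write $\mathcal R_0=\mu/\gamma$ and use $r=\mathcal R_0h(u)$ as the control, so a stronger intervention is a smaller $r$. The susceptible fraction is $X=S/N$ and the effective reproduction number is $\mathcal R_e=rX$.
>
> We take the running cost of [1] without its constant term, and write it as $c_2Iz(u)+c_3I=\gamma I\,c(r)$. The total cost of a policy is
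> $$J=\mathbb E\int_0^\infty \gamma I\,c(r)\,dt. \tag{1}$$
> Policies may be randomised and may depend on the whole past. They must choose $r=0$ whenever $I$ equals the capacity $K$. We call $Z=K-I$ the *reserve*, and denote the optimal cost by $J^*$.

## 1 Results

### 1.1 The optimal intervention is U-shaped in prevalence

Our first result is exact and needs no convexity. Let $\Delta(s,i)=J^*(s,i)-J^*(s,i-1)$ be the marginal cost of a case, with $\Delta(s,0)=0$.

**Theorem 1.** *Let the available values of $r$ form a compact set containing $0$, on which $c$ is continuous and positive. For every $N$ and $K$ there is an optimal policy $r^*(s,i)$ with the following properties.*

*(a) For each $s$, the intervention is first non-increasing and then non-decreasing in $i$. Either part may be empty.*

*(b) The intervention is a non-decreasing function of $\Delta$, and $\Delta(S,I)$ is a supermartingale under this policy.*

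The monotonicity reported in [1] thus holds up to a single turning point, above which the feedback is negative. Even so, the marginal cost that sets the intervention is never expected to rise.

### 1.2 The cost of holding an epidemic at capacity

The remaining results use three assumptions. The first two are as follows.

**(A1)** All $r\in[0,\mathcal R_0]$ are available, $c\in C^3[0,\mathcal R_0]$, $c>0$, $c''>0$ and $c'(\mathcal R_0)=0$.

**(A2)** $S(0)=\lfloor Nx_0\rfloor$, $I(0)=\lfloor Ny_0\rfloor$ and $K=\lfloor Nk\rfloor$, where $\mathcal R_0x_0>1$ and $0<y_0<k<\hat y(\mathcal R_0)$.

Here $\hat y(r)=x_0+y_0-(1+\log(rx_0))/r$ is the deterministic peak under a constant level $r>1/x_0$. Let $r_1\in(1/x_0,\mathcal R_0)$ solve $\hat y(r_1)=k$. For $q\in[0,\mathcal R_0]$ consider the schedule
$$\rho_q(x)=\min\{q,\max\{r_1,1/x\}\}. \tag{2}$$
If $q>r_1$, it applies $r_1$ until prevalence reaches capacity, holds prevalence there, and finishes at the constant level $q$. If $q\le r_1$, it is constant. The deterministic prevalence and cost per head are
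$$y(x;q)=y_0+\int_x^{x_0}\Big(1-\frac1{\xi\rho_q(\xi)}\Big)d\xi,\qquad j(q)=\int_{x_\infty(q)}^{x_0}\frac{c(\rho_q(x))}{x\rho_q(x)}\,dx,$$
where $x_\infty(q)$ is the zero of $y(\cdot\,;q)$. The values at $q=0$ are defined by continuity. Let $j^*=\min j$, and let $q^*$ be the smallest minimiser.

**(A3)** The capacity binds, meaning that $q^*>r_1$.

For any data satisfying (A2), this holds once $-c'/c$ is large enough on $[0,r_1]$ (Section 2.3). An example is $h(u)=1-u$ and $z(u)=\cosh(\nu u)-1$ with $\nu$ large. Assumption (A1) implies $q^*<\mathcal R_0$.

Let $-\omega\approx-2.338$ be the first zero of the Airy function, and put
$$\Omega(\xi)=\frac{\mathrm{Ai}(\xi-\omega)}{\mathrm{Ai}'(-\omega)},\qquad G=\frac{\Omega'}{\Omega},\qquad \ell=(2S)^{1/3}.$$
Then $\Omega^2$ is a probability density on $(0,\infty)$, and $G$ is decreasing. With $r_-=r_1-N^{-1/2}\log N$, define a policy in three phases.

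1. While $X>1/r_-$, use $r=r_-$.
2. While $1/q^*<X\le1/r_-$, choose $r$ so that
$$\mathcal R_e=1-\frac2\ell\,G\Big(\frac{Z+2}{\ell}\Big). \tag{3}$$
3. Afterwards use $r=q^*$, reduced if necessary so that $\mathcal R_e\le Z/(Z+2)$.

Throughout, $r$ is capped at $\mathcal R_0$ and is set to $0$ when $Z=0$.

**Theorem 2.** *Under (A1)–(A3), as $N\to\infty$,*
$$J^*=Nj^*+\kappa N^{1/3}+o(N^{1/3}),\qquad \kappa=2^{1/3}\omega\int_{r_1}^{q^*}c''(r)\,r^{2/3}\,dr. \tag{4}$$
*The three-phase policy costs at most $Nj^*+\kappa N^{1/3}+O(N^{1/4}\log^3N)$.*

The costs enter this policy only through the number $q^*$.

### 1.3 The feedback law does not depend on the costs

Any policy that attains (4) must follow essentially the same law.

**Theorem 3.** *Assume (A1)–(A3), and consider policies of cost $J^*+o(N^{1/3})$. The following limits hold in probability.*

*(a) $N^{-1}\int_0^\infty (r-\rho_{q^*}(X))^2\,\gamma I\,dt\to0$.*

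*(b) Fix $1/q^*<x'<x''<1/r_1$. Over the period in which $X\in[x',x'']$, the time-averaged distribution of $Z/\ell$ converges weakly to $\Omega^2(\xi)\,d\xi$.*

*(c) For every $\varepsilon>0$, the fraction of that period in which $|\ell(1-\mathcal R_e)-2G(Z/\ell)|\le\varepsilon$ tends to one.*

The limit law corresponds to a mean reserve of about $1.96\,S^{1/3}$, or 196 cases when $S=10^6$. Prevalence is allowed to grow when the reserve exceeds about $1.66\,S^{1/3}$, and is pushed down otherwise.

The scale comes from a balance between two costs. Keeping a reserve $Z$ against random fluctuations requires corrections of size $1/Z$, which cost of order $1/Z^2$. Leaving that capacity unused costs of order $Z/S$. With per-case costs, both terms carry the same factor $c''$, and it cancels from the balance.

### 1.4 Constant and threshold policies lose a fixed fraction

**Theorem 4.** *Under (A1)–(A3), for each integer $d$ there is $\delta_d>0$ such that, for large $N$, every policy using at most $d$ prescribed levels of $r$ costs at least $J^*+\delta_dN$.*

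This covers constant policies with an emergency stop at capacity, and two-level threshold rules such as those examined in [1]. The optimal schedule (2) differs from both. It intervenes from the start and never tightens, in contrast with the abrupt lockdown of [4]. All its easing takes place before the herd immunity threshold $X=1/\mathcal R_0$.

Theorems 2–4 do not cover affine costs, a fixed finite menu of interventions, or outbreaks starting from a few cases. Implementing (3) also requires knowledge of $\mathcal R_0h$, in order to convert $\mathcal R_e$ into an intervention.

## 2 Methods

> **Theory box 1**
>
> We measure time in infected person-time, as in Sellke's construction [9]. In this clock, (2) is a taut string around a convex obstacle, a classical form of solution for convex costs [10].
>
> Comparing $c$ with its tangents along (2) splits the cost of any policy into a deterministic part, a charge for leaving the schedule, a charge for unused capacity and a martingale (Section 2.3). The best schedule for this comparison depends on the final size, which is not known in advance. We pay only $O(\log N)$ for choosing it afterwards, using an exponential inequality with a quadratic offset, in the manner of [11].
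>
> The two charges form a drift control problem. The logarithmic transformation [12] links it to the lowest Dirichlet eigenvalue of $-d^2/d\xi^2+\xi$, which is $\omega$. Test functions built from the Airy function then give matching bounds directly for the jump process (Sections 2.4 and 2.5).

### 2.1 Time change

Set $d\tau=\gamma I\,dt$. Recoveries now occur at rate $1$ and infections at rate $v=rX$, until the extinction time $T$. The cost is $J=\mathbb E\int_0^Tc(r)\,d\tau$. There are at most $2N$ events, and $\mathbb ET\le N$ because $\mathbb ET$ is the expected number of recoveries.

Let $A$ and $R$ count infections and recoveries, and let $\tilde A$ and $\tilde R$ be their compensated martingales. Integrands are evaluated just before jumps, and $\mathcal L$ is the generator. We write
$$w=1-v,\qquad \zeta=Z/\ell,\qquad D=\ell w,$$
so $w$ is the drift of the reserve. Constants $C$ depend only on the data in (A1) and (A2), and constants $C_\varepsilon$ also on $\varepsilon$.

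### 2.2 Proof of Theorem 1

Put $\Phi(\eta)=\min_r[c(r)+r\eta]$ and $\Phi(\infty)=c(0)$. This function is non-decreasing. Define
$$\eta(s,i)=\frac sN\,[J^*(s-1,i+1)-J^*(s,i)]\quad(0\le i<K),\qquad \eta(s,K)=\infty,$$
with $\eta(0,i)=0$ for $i<K$. The Bellman equation reads $\Delta(s,i)=\Phi(\eta(s,i))$ for $i\ge1$.

Take $r^*$ to be the smallest minimiser, which is non-increasing in $\eta$. Since $\Phi$ is flat only where $r^*=0$, it is also a non-increasing function of $\Delta$. For $s\ge1$ and $1\le i<K$, the definitions give
$$\eta(s,i)-\eta(s,i-1)=\frac sN\,[\Phi(\eta(s-1,i+1))-\Phi(\eta(s,i))]. \tag{5}$$

*Part (a).* We first note that $J^*(s,1)$ is non-decreasing in $s$. A controller can simulate one extra susceptible in person-time and follow the optimal policy for the enlarged epidemic. The true prevalence never exceeds the simulated one, so the capacity is respected and extinction comes no later. Hence $\eta(s,0)=(s/N)J^*(s-1,1)$ is non-decreasing in $s$.

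Fix a real $\theta$, and call a state *low* if $\eta\le\theta$ and *high* otherwise. By (5), if $(s,i-1)$ and $(s-1,i+1)$ are both low or both high, then $(s,i)$ is of the same kind. We claim that the low states in each row $s$ form an interval. This is clear for $s=0$.

Suppose it fails in row $s$. Let $i_1$ be the first low index, $i_2$ the next high index, and $i_3<K$ the next low index. Then $(s-1,i_2+1)$ is high and $(s-1,i_3+1)$ is low. If $i_1\ge1$, then $(s-1,i_1+1)$ is low, and if $i_1=0$, then $(s-1,0)$ is low. So the claim also fails in row $s-1$, and induction proves it.

Since $\theta$ is arbitrary, $\eta(s,\cdot)$ is non-increasing and then non-decreasing. This gives (a).

*Part (b).* For $s\ge1$ and $1\le i<K$, using $r^*(s,i)$ as a trial minimiser and then (5) gives
$$\Delta(s,i-1)-\Delta(s,i)\le r^*[\eta(s,i-1)-\eta(s,i)]=-r^*\frac sN[\Delta(s-1,i+1)-\Delta(s,i)].$$
At $i=1$ we have also used $\Delta(s,0)=0\le\Phi(\eta(s,0))$. Thus $\mathcal L\Delta\le0$. If $s=0$ or $i=K$, only recoveries occur, and they do not increase $\Delta$. ∎

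### 2.3 A decomposition of the cost

Write $\alpha(\rho)=c(\rho)-\rho c'(\rho)$ and $\beta(\rho)=c'(\rho)$, so that
$$c(r)=\alpha(\rho)+\beta(\rho)r+B(r,\rho),\qquad C^{-1}(r-\rho)^2\le B(r,\rho)\le C(r-\rho)^2 .$$
Let $\rho(x)$ be a schedule of the form (2), possibly with $r_-$ in place of $r_1$. Since $\alpha'(\rho)=-\rho c''(\rho)$, the function $a(x)=\alpha(\rho(x))$ is non-decreasing. Put $p(x)=a(x)-a(x-1/N)\ge0$ and
$$F(x)=a(x_0)y_0-k[a(x_0)-a(x)]+\int_x^{x_0}\Big(a(\xi)+\frac{\beta(\rho(\xi))}{\xi}\Big)d\xi .$$

The function $x_\infty(q)$ is continuous and strictly decreasing from $x_0$ to $\underline x=x_\infty(\mathcal R_0)>0$, and $qx_\infty(q)<1$. Let $T'$ be the minimum of $T$ and the first time at which $X<\underline x+1/N$.

**Lemma 1.** *For every policy and every $\sigma\le T'$,*
$$\int_0^\sigma c(r)\,d\tau+a(X_\sigma)I_\sigma=NF(X_\sigma)+\mathcal B+P-M+O(1), \tag{6}$$
*uniformly over the schedules, where*
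$$\mathcal B=\int_0^\sigma B(r,\rho(X))\,d\tau,\quad P=\int_0^\sigma p(X)(Z-1)\,dA,\quad M=\int_0^\sigma a\,d\tilde R+\int_0^\sigma\frac{\beta(\rho)}{X}\,d\tilde A .$$
*Both $\mathcal B$ and $P$ are non-negative.*

*Proof.* The expansion of $c$ gives
$$\int c\,d\tau=\int a\,dR+\int\frac{\beta(\rho)}X\,dA+\mathcal B-M.$$
Next,
$$d(aI)=-a\,dR+[a-pK+p(Z-1)]\,dA .$$
Use this to eliminate $\int a\,dR$. The sum of $pK$ over infections telescopes. The sum of $a+\beta(\rho)/X$ is a Riemann sum with error $O(1)$. Finally, $Z\ge1$ just before every infection, so $P\ge0$. ∎

Write $F_q$ for $F$ when $\rho=\rho_q$. We have $1/(x\rho_q)=1+\partial_xy$, and $y=k$ wherever $a'\ne0$. Integration by parts therefore gives
$$F_q(x_\infty(q))=j(q). \tag{7}$$
Near $x_\infty(q)$, differentiation gives $\partial_qF_q(x)=-qc''(q)\,y(x;q)$, which vanishes at $x_\infty(q)$. Hence, with one-sided derivatives at $r_1$,
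$$j'(q)=|x_\infty'(q)|\,\big[c(q)+c'(q)(1/x_\infty(q)-q)\big]. \tag{8}$$
This proves the sufficient condition given for (A3). It also shows that $j'(\mathcal R_0)>0$. Thus $q^*<\mathcal R_0$, and under (A3)
$$\alpha(q^*)+\beta(q^*)/x_\infty(q^*)=0,\qquad \beta(q^*)<0. \tag{9}$$

Consider states with $[X-1/N,X]$ inside the holding part of the schedule, where $\rho(x)=1/x$. Put $m=c''(1/X)/X^2$ and $\lambda=2m/\ell^2$. Since $a'(X)=m/X$ and $\ell^3=2S$,
$$B=\tfrac14\lambda D^2+O(|w|^3),\qquad p=\frac{\lambda}{\ell}\,\big(1+O(1/N)\big). \tag{10}$$
Let $\kappa(q)$ be the constant in (4) with upper limit $q$, and set $\kappa(q)=0$ for $q\le r_1$. The substitution $r=1/X$ gives
$$\omega\sum_{N/q\le S\le N/r_1}\lambda=\kappa(q)N^{1/3}+O(1). \tag{11}$$

### 2.4 The lower bound

Fix any policy and $0<\varepsilon\le1/2$.

**Choosing the schedule.** If $I_{T'}=0$, define $\hat q$ by $x_\infty(\hat q)=X_{T'}$. Otherwise put $\hat q=\mathcal R_0$. In the second case $a(X_{T'})=c(\mathcal R_0)=\min c$, so the conditional expected cost after $T'$ is at least $a(X_{T'})I_{T'}$. From now on, $\mathcal B$ and $P$ are evaluated at $\sigma=T'$ with $\rho=\rho_{\hat q}$. By (6) and (7),
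$$J\ge\mathbb E[Nj(\hat q)+\mathcal B+P-M_{\hat q}]-C .$$

Because $\hat q$ depends on the future, $M_{\hat q}$ need not have mean zero. We compare it with
$$M^\circ=\int_0^{T'}\alpha(r)\,d\tilde R+\int_0^{T'}\frac{\beta(r)}X\,d\tilde A,$$
which does. For a fixed $q$, the integrands of $M_q-M^\circ$ are bounded by $C|r-\rho_q|$, and the event rates are bounded. The exponential supermartingale for counting processes gives
$$\mathbb E\exp\Big(\theta(M_q-M^\circ)-C\theta^2\int_0^{T'}B(r,\rho_q)\,d\tau\Big)\le1,\qquad 0<\theta\le1 .$$
Take $\theta=\varepsilon/C$, sum over the at most $N+2$ possible values of $\hat q$, and apply Jensen's inequality. This gives $\mathbb E[M_{\hat q}-\varepsilon\mathcal B]\le C\varepsilon^{-1}\log N$. Therefore
$$J\ge\mathbb E[Nj(\hat q)+(1-\varepsilon)\mathcal B+P]-C\varepsilon^{-1}\log N . \tag{12}$$

**A test function.** The function $g_0(\zeta)=-G(\zeta+\varepsilon)$ is smooth on $[0,\infty)$ and grows like $\sqrt\zeta$. By the Airy equation, $\zeta+g_0'-g_0^2=\omega-\varepsilon$.

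Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set $g(\zeta)=\chi(\zeta/L)g_0(\zeta)$. For a sufficiently large $L\ge1/\varepsilon$,
$$\begin{aligned}\zeta\wedge L+g'-g^2&=\chi(\omega-\varepsilon)+(1-\chi)(\zeta\wedge L)+\chi(1-\chi)g_0^2+\chi'g_0/L\\&\ge\omega-2\varepsilon .\end{aligned} \tag{13}$$

Let $\Psi=2m\int_0^\zeta g$, which is bounded. A change of $S$ by one, at fixed $Z$, changes $\Psi$ by at most $C_\varepsilon/N$. On the holding part, Taylor expansion and (10) give
$$\mathcal L\Psi+vp\min(Z-1,L\ell)=\lambda\,[g'+Dg+\zeta\wedge L]+O\big(C_\varepsilon(N^{-1}+|w|\ell^{-2})\big).$$
We claim that for large $N$, and for every available action,
$$(1+\varepsilon)B+vp\min(Z-1,L\ell)+\mathcal L\Psi\ge(\omega-2\varepsilon)\lambda v+\lambda\min\{1,\tfrac14(D+2g)^2\}-\frac{C_\varepsilon}N . \tag{14}$$

Choose $w_0>0$ so that $(1+\varepsilon/2)B\ge\lambda D^2/4$ whenever $|w|\le w_0$. For such $w$, complete the square in $D$ and use (13). The errors of order $|w|\ell^{-2}$ include the one from replacing $\lambda$ by $\lambda v$. They are at most $\varepsilon B/2+C_\varepsilon/N$, because $B\ge w^2/C$.

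If $|w|>w_0$, then $B$ is bounded away from zero and every other term is $O(C_\varepsilon/\ell)$. This proves (14).

**Integration.** Integrate (14) over the period $H$ in which $1/\hat q+1/N\le X\le1/r_1$. If $\hat q>r_1$, the epidemic crosses this whole range before $T'$. Replace $v\,d\tau$ by $dA$, and $\mathcal L\Psi\,d\tau$ by $d\Psi$.

The martingales so introduced can be defined independently of $\hat q$, by running them until $X<1/\mathcal R_0+1/N$ or $T'$. Their jumps are at most $C_\varepsilon N^{-1/3}$. By Doob's inequality their suprema have mean at most $C_\varepsilon N^{1/6}$, so the dependence of $H$ on the future does no harm. Using (11) and $\omega>2$,
$$\mathbb E[(1+\varepsilon)\mathcal B+P]\ge(1-\varepsilon)N^{1/3}\,\mathbb E\kappa(\hat q)+\mathbb E\mathcal E-C_\varepsilon N^{1/6},$$
where $\mathcal E=\int_H\lambda\min\{1,\tfrac14(D+2g)^2\}\,d\tau$.

Multiply by $(1-\varepsilon)/(1+\varepsilon)$ and substitute into (12):
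$$\frac{J-Nj^*}{N^{1/3}}\ge\mathbb E\big[N^{2/3}(j(\hat q)-j^*)+\kappa(\hat q)\big]+\frac{\mathbb E\mathcal E}{3N^{1/3}}-C\varepsilon-C_\varepsilon N^{-1/6}. \tag{15}$$
For every $\delta>0$, the function $j-j^*$ is bounded away from zero on $[0,q^*-\delta]$. Also, $\kappa(\cdot)$ is continuous and non-decreasing. The first expectation is therefore at least $\kappa-o(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the lower bound in (4).

### 2.5 The upper bound

We use the following properties of the Airy function:
$$G'=\xi-\omega-G^2,\qquad G<0\ \text{ on }[\omega,\infty),\qquad 0\le 1/\xi-G(\xi)\le C\sqrt\xi . \tag{16}$$
The left inequality in the last statement follows from $(\xi\Omega'-\Omega)'=\xi(\xi-\omega)\Omega$ on $(0,\omega]$. The right one follows from the expansions of $G$ at $0$ and at $\infty$. In particular, (3) never prescribes a negative $\mathcal R_e$.

**Unlikely excursions.** Say that the three-phase policy *fails* if $I$ reaches $0$ or $K$ in phase 1, or if $Z>\sqrt N\log^2N$ in phase 2.

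In phase 1, before failure,
$$I=Ny(X;r_-)+O(1)+\int\Big(\frac{dA}{r_-X}-dR\Big).$$
The integral is a martingale with bounded increments along the jump chain. Moreover, $N(k-\hat y(r_-))$ is of order $\sqrt N\log N$. By Azuma's inequality, with probability $1-O(N^{-2})$, phase 1 ends without failure and with $Z\le C\sqrt N\log N$.

In phase 2, the reserve is a supermartingale while $Z\ge\omega\ell$. Azuma's inequality, summed over the possible starting steps of an excursion, again bounds the failure probability by $O(N^{-2})$.

The expected cost from any state is at most $CN$, so failure contributes $o(1)$. Before failure the cap $r\le\mathcal R_0$ is inactive, because $q^*<\mathcal R_0$ and (3) gives $\mathcal R_e\le1+o(1)$.

Apply (6), with $\rho=\min\{q^*,\max\{r_-,1/x\}\}$, up to failure or the end of phase 2. Then $\mathbb EM=0$. Phase 1 contributes $O(1)$ to $\mathcal B+P$.

**Phase 2.** Put $n=Z+2$, $\xi=n/\ell$ and $\Lambda=N^{1/4}\log^3N$. Let $\Psi=-2m\log\Omega(\xi)$. Before failure, $\xi^{3/2}$ and $|\Psi|$ are at most $C\Lambda$. By (16),
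$$|G|\le C(\xi^{-1}+\xi^{1/2}),\qquad |G'|\le C(\xi^{-2}+\xi),\qquad |G''|\le C(\xi^{-3}+\xi^{3/2}).$$
We have $w=2G(\xi)/\ell$ for $Z\ge1$. Taylor expansion and (10) therefore give, up to errors $O(n^{-3}+\Lambda/N)$,
$$B=\lambda G^2,\qquad vp(Z-1)\le\lambda\xi,\qquad \mathcal L\Psi=-\lambda(G'+2G^2),\qquad \lambda=\lambda v .$$
These errors include the change in $S$ at an infection. Adding the first three relations and using (16),
$$B+vp(Z-1)+\mathcal L\Psi\le\omega\lambda v+C(n^{-3}+\Lambda/N). \tag{17}$$
This also holds at $Z=0$, where the left side is bounded and $n=2$.

To bound the occupation of small $n$, take a bounded $f$ with $f(n+1)-f(n)=1/(n\sqrt{n-1})$. If $v$ were equal to $(n-2)/n$, we would have
$$\mathcal Lf=\frac{\sqrt{n-1}-\sqrt{n-2}}{n(n-1)}\ge\tfrac12n^{-5/2}.$$
By (16), the actual $v$ exceeds $(n-2)/n$ by at most $Cn^{1/2}\ell^{-3/2}$, and the two agree at $n=2$. Young's inequality then gives
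$$\mathcal Lf\ge\tfrac12n^{-5/2}-Cn^{-1}\ell^{-3/2}\ge\tfrac14n^{-5/2}-C\ell^{-5/2}.$$
Hence $\mathbb E\int n^{-3}d\tau\le CN^{1/6}$ over phase 2. Integrating (17) and using (11), we obtain
$$\mathbb E[\mathcal B+P]\le\kappa N^{1/3}+C\Lambda. \tag{18}$$

**Phase 3.** Here $v\le(n-2)/n$ and $B(r,q^*)\le Cn^{-2}$. The function $f(n)=\sum_{i<n}1/i$ satisfies $\mathcal Lf\ge1/(n(n-1))$. So $\mathbb E\int B\,d\tau\le C\log N$ over this phase.

Write $\alpha$ and $\beta$ for their values at $q^*$, and let $\sigma$ be the start of the phase. The number of remaining recoveries is $I_\sigma$ plus the number of remaining infections. Since $\beta<0$, the term $\beta r$ may be dropped once $S=0$. The expected cost of the phase is thus at most the expectation of
$$\alpha I_\sigma+\int_\sigma^T(\alpha+\beta/X)\,dA+C\log N .$$
By (9), $\alpha+\beta/x$ is positive exactly when $x>x_\infty(q^*)$. The integral is therefore at most $N[F(x_\infty(q^*))-F(X_\sigma)]+O(1)$. The term $\alpha I_\sigma$ is the one already included in (6). Together with (18), this gives
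$$J\le NF(x_\infty(q^*))+\kappa N^{1/3}+C\Lambda .$$

Finally, the derivative of $F(x_\infty(q^*))$ with respect to the initial level $r'$ of the schedule is $r'c''(r')(k-\hat y(r'))$. This is positive for $r_-\le r'<r_1$. By (7), $F(x_\infty(q^*))\le j^*$, which completes the proof of Theorem 2. ∎

### 2.6 Proof of Theorem 3

Let $J=J^*+o(N^{1/3})$. Since $\kappa(\cdot)$ is strictly increasing above $r_1$, inequalities (12) and (15) and Theorem 2 imply
$$\hat q\to q^*\ \text{in probability},\qquad \mathbb E[\mathcal B+P]\le CN^{1/3},\qquad \limsup_{N} N^{-1/3}\,\mathbb E\mathcal E\le C\varepsilon . \tag{19}$$
In particular, $T'=T$ with probability tending to one. Part (a) follows, because $|\rho_{\hat q}-\rho_{q^*}|\le|\hat q-q^*|$ and $\mathbb ET\le N$.

Let $H'$ be the period in which $X\in[x',x'']$, and write $\langle f\rangle=N^{-1}\int_{H'}f\,d\tau$. With probability tending to one, $H'\subset H$ and the epidemic crosses $[x',x'']$. All limits below are in probability.

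**Tightness.** By (19), $\langle D^2\rangle$ is bounded in probability, and so $\langle|w|\rangle\to0$. For bounded integrands we may therefore replace $d\tau$ by $dA$ with error $o(N)$. This gives $\langle1\rangle\to x''-x'$. It also gives, for each fixed $L$,
$$\langle\zeta\wedge L\rangle\le CN^{-1/3}P+o(1),$$
with $C$ independent of $L$. Hence no mass escapes to infinity.

For smooth $\phi$ whose derivative has compact support in $[0,\infty)$, apply Dynkin's formula to $\ell^2\phi(\zeta)/N$. The boundary terms and the variance of the martingale are $O(N^{-1/3})$, so
$$\langle\phi''(\zeta)+D\phi'(\zeta)\rangle\to0 . \tag{20}$$
Choose a convex $\phi$ with $\phi''\ge1$ on $[0,\delta]$ and $|\phi'|\le2\delta$. Then $\langle\mathbf 1_{\zeta\le\delta}\rangle\le2\delta\langle|D|\rangle+o(1)$. Hence no mass accumulates at zero.

**The feedback law.** As $\varepsilon\to0$, the test function $g$ converges to $-G$ uniformly on compact subsets of $(0,\infty)$. Combine this with the last bound in (19) and the bound on $\langle D^2\rangle$. For every such compact set $E$, we obtain
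$$\langle\mathbf 1_{\zeta\in E}\,|D-2G(\zeta)|\rangle\to0. \tag{21}$$
With tightness, this proves (c) in person-time.

**The law of the reserve.** Let $f\in C_c^\infty(0,\infty)$ satisfy $\int f\Omega^2=0$. Then $\phi'(\zeta)=\Omega(\zeta)^{-2}\int_0^\zeta f\Omega^2$ has compact support in $(0,\infty)$, and $\phi''+2G\phi'=f$. By (20) and (21), $\langle f(\zeta)\rangle\to0$. Every limit point of the occupation measure of $\zeta$ is therefore a multiple of $\Omega^2(\xi)\,d\xi$. This proves (b) in person-time.

Over $H'$, the reserve varies by at most $N\langle|w|\rangle$ plus a martingale term of order $\sqrt N$. By tightness it is $o(N)$ at some time in $H'$. Hence $I/K\to1$ uniformly on $H'$, and averages in person-time and in calendar time have the same limits. ∎

### 2.7 Proof of Theorem 4

Fix $q_0\in(r_1,q^*)$ and use (12) with $\varepsilon=1/2$. On the event $\hat q<q_0$, the difference $j(\hat q)-j^*$ is bounded away from zero.

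On the complementary event, the epidemic crosses $[1/q_0,1/r_1]$, and $\rho_{\hat q}(x)=1/x$ there. Given any $d$ levels, at least half of the values of $S$ in this range have $N/S$ at distance at least $1/(Cd)$ from all of them. Call this deterministic set $V$. Since $v\le\mathcal R_0$,
$$\mathcal B\ge\frac1{Cd^2}\int_0^{T'}\mathbf 1_{S\in V}\,v\,d\tau=\frac1{Cd^2}\Big(|V|-\int_0^{T'}\mathbf 1_{S\in V}\,d\tilde A\Big).$$
Here $|V|\ge N/C$, and the last integral has mean absolute value $O(\sqrt N)$. Thus $J-Nj^*$ is at least a positive multiple of $N$. Theorem 2 completes the proof. ∎
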